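# Smooth Isometric Embedding of Compact Constant Curvature Manifolds in Linear Dimension via Generic Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the intrinsic geometry of its graph can reveal about a smooth map. The question arises when a class probability estimator is regularized by the curvature of its graph. Our main result is a $C^\infty$ version of the Nash–Kuiper theorem in linear dimension. If $M$ is a compact $N$-manifold of constant sectional curvature and $q\ge 1700N$, then every 1-Lipschitz map $M\to\mathbb R^q$ is a uniform limit of $C^\infty$ isometric embeddings. In particular, all closed hyperbolic, flat and spherical $N$-manifolds embed smoothly and isometrically in dimension $O(N)$. This order is optimal, while a generic metric needs at least $N(N+1)/2$ dimensions. As an application, on a compact flat feature space with more than $1700N$ classes, the Riemann curvature penalty vanishes on a uniformly dense set of estimators. With at least two and at most $N$ classes it does not.

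## 1 Introduction

Geometric regularization treats an estimator as a submanifold and penalizes its shape. Bai, Rosenberg, Wu and Sclaroff (2015) apply this idea to the graph of a class probability estimator. They single out the $L^2$ norm of the Riemann curvature as the ideal penalty, and use volume because it is easier to compute. Both penalties depend only on the metric induced on the graph. One should therefore ask how much an estimator can vary once this metric is fixed.

This is a question about isometric embeddings, and the answer depends on regularity. In class $C^1$, they approximate all short (1-Lipschitz) maps in the dimensions of Whitney's embedding theorem (Nash, 1954; Kuiper, 1955). A curvature penalty, however, concerns smooth maps. For these, the general theorems need about $N^2/2$ dimensions (Gromov, 1986; Günther, 1991). Below $N(N+1)/2$ the equations are overdetermined, and a generic metric has no smooth solution even locally (Gromov & Rokhlin, 1970). This suggests that intrinsic penalties are strongly restrictive unless the number of classes is quadratic in the number of features.

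In this work, we show that the quadratic count is misleading for all compact manifolds of constant curvature. For closed manifolds, even the existence of one embedding in linear dimension is at issue. Small pieces embed in dimension $O(N)$, but the usual gluing of $N+1$ families of charts makes the total quadratic. Our approach makes each transition through folds that affect boundedly many coordinates. Very many folds are needed, but in general position at most $N$ of them meet at a point.

The paper contributes:

- A density theorem for smooth isometric embeddings, in linear dimension, of all compact manifolds of constant curvature, closed hyperbolic manifolds included,
- A compression procedure that lowers the target dimension of a generically folded map while preserving its induced metric exactly, and
- A proof that, on compact flat feature spaces, the number of classes at which the curvature penalty degenerates is of order $N$.

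## 2 Method Overview

Manifolds are connected, and smooth means $C^\infty$. We write $du\,dv$ for the symmetric product and $|dF|^2=\sum_i dF_i^2$. A map $F$ on $(M,g)$ is isometric if $|dF|^2=g$. Put $C=1700$.

**Theorem 1.** *Let $M$ be a compact Riemannian manifold, possibly with boundary, with a smooth isometric immersion into a $d$-manifold of constant sectional curvature. The latter need not be complete or simply connected. If $q\ge Cd$, then every 1-Lipschitz map $M\to\mathbb R^q$ is a uniform limit of smooth isometric embeddings.*

Appendix A contains the proof. If $M$ itself has constant curvature, we take $d=\dim M$. The theorem also says something about arbitrary metrics on compact manifolds: a single isometric immersion in $\mathbb R^d$ implies density in $\mathbb R^{Cd}$.

### 2.1 Variational formulation

Let the feature space $(\mathcal X,g_0)$ be a compact $N$-manifold of constant curvature, such as a smooth Euclidean domain, a torus or a sphere. With $L\ge2$ classes, an estimator is a smooth map $f:\mathcal X\to\Delta^{L-1}$ into the probability simplex. Its graph has metric $g_0+|df|^2$. The curvature penalty leads to the objective
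$$\mathcal P(f)=\mathcal P_{\mathcal T_m}(f)+\lambda\int_{{\rm gr}(f)}|{\rm Rm}|^2\,{\rm dvol},$$
where $\mathcal P_{\mathcal T_m}$ is the quadratic or cross-entropy loss on $m$ distinct labeled points.

**Theorem 2.**

1. *If $L>CN$ and $K>0$, every $K$-Lipschitz map $\mathcal X\to\Delta^{L-1}$ is a uniform limit of estimators whose graphs have metric exactly $(1+K^2)g_0$.*
2. *If $\mathcal X$ is flat and $L>CN$, estimators with flat graphs are uniformly dense among continuous maps to $\Delta^{L-1}$. For every $\lambda>0$ we have $\inf\mathcal P=0$, and every continuous interpolant of the one-hot labels is the uniform limit of a minimizing sequence.*
3. *If $\mathcal X$ is flat and $L\le N$, no coordinate of a uniform limit of estimators with flat graphs has a strict interior local maximum.*

Appendix B contains the proof.

### 2.2 Folding and geometric foundation

We first build an isometric map into a space of very high dimension, arranging that small pieces of $M$ are sent into affine subspaces of dimension $O(N)$. We then remove the surplus coordinates one at a time. Each is traded for functions with small supports, and each of these is placed in a direction that is unused near its support. A removal creates many new folds. General position restores the bound $O(N)$ on a finer scale, so the dimensions used by successive removals do not accumulate.

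### 2.3 More on related work

Gromov (1986) proves smooth approximation of strictly short maps for $q\ge(N+2)(N+3)/2$, and Günther (1991) obtains embeddings in a dimension of the same order. The flat torus approximation theorem of Gromov (2022, 1.I) produces homothetic maps and assumes $q\ge N(N+3)/2+1$. The published bounds we know for all closed hyperbolic manifolds, or all closed flat manifolds, are quadratic. Linear bounds are classical for simply connected hyperbolic space (Blanuša, 1955; Henke, 1981), where global coordinates are available. Closed manifolds of nonpositive curvature need $q\ge2N$ (Tompkins, 1939; Otsuki, 1953). Recent flexibility results in small codimension concern $C^{1,\alpha}$ maps (Inauen, 2026; Lewicka & Li, 2026).

Several of our ingredients have precedents. Zalgaller, Krat and Akopyan use folding to construct piecewise linear isometries (see Petrunin, 2010). Networks of folds approximate short maps (Murari et al., 2026), but are neither smooth nor required to be isometric. Our bookkeeping by quadratic inequalities resembles the Lipschitz certificates of Fazlyab et al. (2019). The twist in §A.3 is Nash's (1954), used as in the hyperbolic constructions above. Part 3 of Theorem 2 is the Tompkins–Otsuki argument.

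## 3 Formulation: Rounded Folds

Let $M$ be a compact $N$-manifold. The rounding parameter $\delta$ runs through a sequence tending to $0$, and we pass to subsequences freely. A *family* is a sequence $u=u_\delta$ of smooth functions with uniformly bounded gradients that converges uniformly to a *limit* $u_0$. Identities between families hold for each $\delta$.

### 3.1 The gates

Choose a smooth $\theta$ with $\theta=0$ on $(-\infty,-1]$, $\theta(-s)=\pi/2-\theta(s)$ and $\int\sin2\theta=0$. The last condition is met by letting $\theta$ stay near $-\pi/4$ for a suitable time. Set
$$\varrho(s)=\int_{-\infty}^s\sin^2\theta(v/\delta)\,dv,\qquad \gamma(s)=\tfrac12\int_{-\infty}^s\sin2\theta(v/\delta)\,dv .$$
For $|s|\ge\delta$ we have $\varrho(s)=\max(s,0)$ and $\gamma(s)=0$. Everywhere,
$$0\le\varrho'\le1,\qquad \varrho'(1-\varrho')=(\gamma')^2. \tag{1}$$

**The zigzag.** Let $\zeta$ be ${\rm dist}(s,\mathbb Z)$ with each corner rounded by replacing $|s|$ with $2\varrho(s)-s$. Let $\beta(s)=2\sum_{j\in\mathbb Z}\gamma(s-j/2)$. By (1),
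$$(\zeta')^2+(\beta')^2=1. \tag{2}$$

**The switch.** Given a *signal* $z$ and a *control* $t$, define
$$z^+=\frac{\varrho(t+z)-\varrho(t-z)}2,\qquad t^+=\frac{\varrho(t+z)+\varrho(t-z)}2,$$
and $z^-=z-z^+$, $t^-=t-t^+$, $\gamma_\pm=\gamma(t\pm z)$. Applying (1) to $t+z$ and $t-z$ gives the following.

- **(S1)** $2\,dz^+dz^-+2\,dt^+dt^-=d\gamma_+^2+d\gamma_-^2$. Equivalently, the six outputs $z^\pm,t^\pm,\gamma_\pm$ induce the metric $dz^2+dt^2$.
- **(S2)** Both $z^+$ and $z^-$ lie between $0$ and $z$. In particular, they vanish where $z$ does.
- **(S3)** If $t\le-|z|-\delta$, then $z^+=t^+=\gamma_\pm=0$. If $t\ge|z|+\delta$, then $z^-=t^-=\gamma_\pm=0$.

### 3.2 Thin lists

A finite list $F$ of families is *$r$-thin* if there is a function $\nu:M\to\{0,\dots,N\}$ with two properties:

- For each $m$, the set $\{\nu\ge m\}$ has finite Hausdorff measure $\mathcal H^{N-m}$.
- Each $x$ has a neighborhood, independent of $\delta$, that $F_\delta$ maps into an affine subspace of dimension at most $r+4\nu(x)$ for all small $\delta$.

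The subspace may depend on $\delta$. Adjoining affine combinations of the entries preserves $r$, even if their coefficients depend on $\delta$. Adjoining an arbitrary family increases $r$ by at most one.

We use Eilenberg's inequality (Federer, 1969, 2.10.25) in the following form. If $\mathcal H^n(Z)<\infty$ and $\pi:Z\to\mathbb R^p$ is Lipschitz, then almost every fiber has finite $\mathcal H^{n-p}$ measure when $n\ge p$, and is empty when $n<p$.

**Lemma 3.** *Let $u,v$ be affine combinations of entries of an $r$-thin list, and let $\psi$ be $(\varrho,\gamma)$ or $(\zeta,\beta)$. For almost every $a\in\mathbb R$, adjoining $\psi(u-a)$ and $\psi(v-a)$ leaves the list $r$-thin.*

*Proof.* Let $Z_a$ be the set where $u_0-a$ or $v_0-a$ is a corner of the unrounded $\psi$. Near a point outside $Z_a$, the four new entries are affine in the old ones for small $\delta$. So the dimension bound holds with $\nu+\mathbf 1_{Z_a}$. Apply Eilenberg's inequality to $u_0$ and $v_0$ on $\{\nu\ge m\}$. For almost every $a$, the set $Z_a\cap\{\nu\ge m\}$ has finite $\mathcal H^{N-m-1}$ measure if $m<N$, and is empty if $m=N$. ∎

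We call such offsets $a$ *generic*. A switch with control $t-a$ is the case $u=t+z$, $v=t-z$.

Relative to a list, write $g_1\preceq g_2$ if $g_2-g_1=|dw|^2$ for a finite list $w$ of linear combinations of its entries. These relations can be added, chained and multiplied by positive constants. We use two further rules.

- **(R1)** An inequality between quadratic forms with constant coefficients, such as Young's inequality, holds in the sense of $\preceq$ when evaluated on differentials of entries.
- **(R2)** If $\chi$ is smooth and $|\chi'|<A$ on an interval containing the values of $u$, then $d\chi(u)^2\preceq A^2du^2$ after adjoining $\chi(u)$ and $\int^u\sqrt{A^2-(\chi')^2}$.

### 3.3 Construction summary

1. Reduce to a hyperbolic manifold, and take a Nash embedding in high dimension whose first coordinates approximate the given map.
2. Replace it by a thin approximation built from the local hyperboloid charts.
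3. Shrink the approximation slightly, and express its metric defect exactly as $|dw|^2$ while keeping the list $O(N)$-thin.
4. Compress into $\mathbb R^q$, and fix a small $\delta$.

## 4 Discussion

By part 1 of Theorem 2, when $L>CN$ one fixed graph metric is compatible, up to arbitrarily small error, with every $K$-Lipschitz class probability. An intrinsic penalty can still control slope, as volume does. The Riemann curvature on a flat feature space does not control even that. By part 3, vanishing curvature has the opposite defect when $L\le N$, since it excludes a class probability with an isolated peak.

Our constant is large and has not been optimized, so Theorem 1 improves on the quadratic bounds only in high dimension. The construction gives no useful bound on second derivatives, and it makes no claim about penalties on the second fundamental form.

## 5 Conclusion

For compact manifolds of constant curvature, smooth isometric embeddings are dense among short maps in a dimension linear in that of the manifold. The bound does not depend on the fundamental group or the volume. Applied to graphs over compact flat feature spaces, this locates the degeneration of the curvature penalty up to a constant factor.

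## References

Bai, Q., Rosenberg, S., Wu, Z., and Sclaroff, S. Class probability estimation via differential geometric regularization. arXiv:1503.01436, 2015.

Blanuša, D. Über die Einbettung hyperbolischer Räume in euklidische Räume. *Monatsh. Math.*, 59, 1955.

Fazlyab, M., Robey, A., Hassani, H., Morari, M., and Pappas, G. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.

Federer, H. *Geometric Measure Theory*. Springer, 1969.

Gromov, M. *Partial Differential Relations*. Springer, 1986.

Gromov, M. Isometric immersions with controlled curvatures. arXiv:2212.06122, 2022.

Gromov, M. and Rokhlin, V. Embeddings and immersions in Riemannian geometry. *Russian Math. Surveys*, 25(5), 1970.

Günther, M. Isometric embeddings of Riemannian manifolds. *Proc. ICM Kyoto 1990*, 1991.

Henke, W. Isometrische Immersionen des $n$-dim. hyperbolischen Raumes $H^n$ in $E^{4n-3}$. *Manuscripta Math.*, 34, 1981.

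Inauen, D. Flexibility of codimension one $C^{1,\theta}$ isometric immersions. arXiv:2603.08382, 2026.

Kuiper, N. On $C^1$-isometric imbeddings I, II. *Indag. Math.*, 17, 1955.

Lewicka, M. and Li, H. Flexibility of the isometric immersion system in arbitrary dimension and codimension and the energy scaling of prestrained thin films. arXiv:2607.15838, 2026.

Murari, D., Furuya, T., and Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.*, 60, 1954.

Nash, J. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63, 1956.

Otsuki, T. On the existence of solutions of a system of quadratic equations and its geometrical application. *Proc. Japan Acad.*, 29, 1953.

Petrunin, A. Intrinsic isometries in Euclidean space. arXiv:1003.5621, 2010.

Tompkins, C. Isometric embedding of flat manifolds in Euclidean space. *Duke Math. J.*, 5, 1939.

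## Appendix A. Proof of Theorem 1

The proof has three steps, which are established in the subsections below.

**Step 1 (A thin approximation).** *Let $(M,g)$ be a compact smooth domain in an $N$-manifold of curvature $-1$. Let $\varphi$ be a smooth isometric embedding of a neighborhood of $M$ in $\mathbb R^Q$, with $|\varphi|\equiv R$. For every small $h>0$ there is an $(N+1)$-thin list containing a vector $\xi$ and linear functions $F\in\mathbb R^Q$, $\sigma\in\mathbb R$ of $\xi$, such that $\|F-\varphi\|_{C^1}\le Ah$ and*
$$h^2|d\xi|^2\preceq A\,(|dF|^2+d\sigma^2), \tag{3}$$
$$|dF|^2\preceq g+A\,d\sigma^2+Ah^4|d\xi|^2, \tag{4}$$
$$\sigma=\sqrt{1-h^2\xi^TH\xi},\qquad |\xi|\le A,\quad \|H\|\le A, \tag{5}$$
*where $H$ is a constant symmetric matrix.*

Here and below, $A$ and the constants in $O(\cdot)$ may depend on $M$ and $\varphi$, but not on $h$ or $\delta$.

**Step 2 (Compression).** *Let $(G,w):M\to\mathbb R^q\times\mathbb R^n$ be $r$-thin, with $G_0$ injective and $q\ge r+164N$. Then there is a family $G':M\to\mathbb R^q$ with $|dG'|^2=|dG|^2+|dw|^2$ and with $G'_0$ as close to $G_0$ as desired. If the $G_\delta$ are injective, so are the $G'_\delta$.*

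**Step 3 (Extracting a norm).** *Let $P$ be $(N+1)$-thin with injective limit, and let $\rho=\sqrt{1+|P|^2}$. Then $|dP|^2=\frac12d\rho^2+|dV|^2$ for a list $V$ of at most $334N$ families.*

*Proof of Theorem 1.* We first reduce to the setting of Step 1. A flat metric $g_1$ is a slice of the hyperbolic metric $ds^2+e^{2s}g_1$. A metric $g_1$ of curvature $1$ is a slice of $ds^2+\sinh^2\!s\,g_1$. After scaling, the given manifold is therefore immersed in a manifold of curvature $-1$ and dimension $N\le d+1$. Pulling the metric back by the normal exponential map, after extending slightly past any boundary, we may assume it is embedded.

Shrink and mollify the given map to make it smooth and strictly short. Extend it constantly along normal fibers. It remains strictly short on a small compact neighborhood. Since $q\ge2N+1$, we can perturb it to a strictly short embedding $f$ of that neighborhood. From now on, $M$ denotes a slightly smaller compact smooth domain containing the original manifold.

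For large $R_1$, the map $f_1=(f,\sqrt{R_1^2-|f|^2})$ is still strictly short. By Nash (1956), every smooth Riemannian metric is induced by a smooth map to some Euclidean space, so $g-|df_1|^2=\sum_jdv_j^2$. Then $\varphi=(f_1,(\cos v_j,\sin v_j)_j)$ is an isometric embedding of constant norm. Apply Step 1.

Write $H=H_+^2-H_-^2$ with $H_\pm$ positive definite and of bounded norm. For small $h$ the limit of $F$ is injective, hence so are the limits of $H_\pm\xi$. Apply Step 3 to these two lists, and adjoin the resulting $V_\pm$ and $\rho_\pm$. We obtain
$$d\rho_\pm^{\,2}\preceq A|d\xi|^2,\qquad \xi^TH\xi=\rho_+^2-\rho_-^2 .$$
The functions $\rho_\pm$ are bounded. Use (R2) for $\rho_\pm\mapsto\rho_\pm^2$ and for $u\mapsto\sqrt{1-h^2u}$, which adjoins five more families. By (5),
$$d\sigma^2\preceq Ah^4|d\xi|^2 .$$
Insert this in (3) and absorb the $d\sigma^2$ term. For small $h$ we get $h^2|d\xi|^2\preceq A|dF|^2$. Now (4) gives $(1-Ah^2)|dF|^2\preceq g$, that is,
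$$g=(1-Ah^2)|dF|^2+|dw|^2 .$$
The list $(F,w)$ is $r$-thin with $r\le N+1+2(334N+1)+5\le677N$.

Fix a small $h$, and let $G$ consist of the first $q$ coordinates of $\sqrt{1-Ah^2}\,F$. These maps are $C^1$-close to the embedding $f$, uniformly in $\delta$, so they and their limit are injective. Since $q\ge1700d\ge841N$, Step 2 absorbs all the other coordinates. For small $\delta$, the resulting $G'_\delta$ is a smooth isometric embedding close to $f$. ∎

### A.1 Step 1

Small balls have isometric charts $X$ into the hyperboloid $\langle X,X\rangle=-1$ in $\mathbb R^{N,1}$, unique up to Lorentz transformations. All scalar quantities below are independent of the chart. Our aim is an exact representation
$$X(x)=\sum_k\xi_k(x)X(p_k), \tag{6}$$
where each $\xi_k$ is supported near the point $p_k$. We will then put $F=\sum_k\xi_k\varphi(p_k)$ and $\sigma=\sum_k\xi_k$.

**Patches.** Fix a finite set of *colors* $\mathcal C\subset[0,1)^Q$ such that $\mathcal C+\mathbb Z^Q$ is $0.1$-dense in the $\ell^1$ norm. For $c\in\mathcal C$ and $\alpha\in c+\mathbb Z^Q$, put
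$$\mu_c=\sum_i{\rm dist}(\varphi_i/h-c_i,\mathbb Z),\qquad U_\alpha=\{x\in M:|\varphi(x)/h-\alpha|_1<0.4\}.$$
Patches of one color are disjoint. Each patch has diameter $O(h)$ and meets $O(1)$ others. At every point, some $\mu_c$ is at most $0.1$.

For each nonempty patch, choose $x_\alpha\in U_\alpha$. Let $p_{\alpha,j}=\exp_{x_\alpha}(hv_j)$, where $v_0,\dots,v_N$ are unit tangent vectors forming a regular simplex. The vectors $X(p_{\alpha,j})$ are a basis of $\mathbb R^{N,1}$. Let $\ell_{\alpha,j}$ be the dual basis, and abbreviate $k=(\alpha,j)$. Within distance $O(h)$ of $p_k$,
$$\ell_k\circ X=O(1),\qquad \nabla(\ell_k\circ X),\ \nabla^2(\ell_k\circ X)=O(1/h). \tag{7}$$
To see this, center the chart at $x_\alpha$ and divide the spatial coordinates by $h$. The basis then tends to $(1,v_j)_j$ as $h\to0$.

Number the pairs $(c,j)$ lexicographically and call them *stages*. Their number is independent of $h$. Write $s(k)$ for the stage of $k$. Call $k$ and $l$ *neighbors* if their patches meet.

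**Splitting the chart.** Introduce a variable $y\in\mathbb R^Q$ with $|y-\varphi(x)|\le h^{3/2}$. Introduce also offsets $a_{c,i}$ near $c_i$, and offsets $a_s\in(0.24,0.26)$. Put
$$t_c(y)=\sum_i\zeta(y_i/h-a_{c,i}).$$
If $h$, $\delta$ and the range of the $a_{c,i}$ are small, then $|t_c(y)-\mu_c(x)|\le0.04$.

Start with the residual $X_0=X(x)$. At stage $s=(c,j)$, do nothing unless $x$ lies in a patch $U_\alpha$ of color $c$. In that case let $k=(\alpha,j)$, and apply the switch with
$$\text{signal }z_k=\ell_k(X_{s-1}),\qquad\text{control }\tau_s=\Gamma\,(a_s-t_c(y)).$$
Call its outputs $\xi_k=z_k^+$, $\tau_k^+$ and $\gamma_{k,\pm}$. Set $X_s=X_{s-1}-\xi_kX(p_k)$.

By (S2), (7) and induction on the stage, $|z_k|\le A_0$, with $A_0$ independent of $\Gamma$. Take $\Gamma=20(A_0+1)$. By (S3), the four outputs vanish where $\mu_c\ge0.35$, so they extend smoothly by zero outside the patch. Also $\xi_k=z_k$ where $\mu_c\le0.15$.

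At each $x$, the $N+1$ stages of some color therefore remove all components of the residual. By (S2), it stays zero afterwards. This proves (6) for every admissible $y$ and all offsets $a$. Induction on the stage also gives
$$|\xi|+|\partial_a\xi|=O(1),\qquad|\partial_x\xi|+|\partial_y\xi|=O(1/h).$$

**Feedback.** Let $\Phi(x,y)=\sum_k\xi_k(x,y)\varphi(p_k)$. Let $\Lambda_x$ be the linear map for which $\Lambda_xX$ and $\varphi$ agree to first order at $x$. Then $\varphi(p_k)=\Lambda_xX(p_k)+O(h^2)$ for the indices that occur at $x$. Applying $\Lambda_x$ to (6) and to its derivatives yields
$$\Phi=\varphi+O(h^2),\quad\partial_x\Phi=d\varphi+O(h),\quad\partial_y\Phi=O(h),\quad\partial_a\Phi=O(h^2).$$
For small $h$, the map $y\mapsto\Phi(x,y)$ is thus a contraction of the admissible ball. Let $F(x)$ be its fixed point. It is smooth by the implicit function theorem, and
$$F=\varphi+O(h^2),\qquad dF=d\varphi+O(h),\qquad\partial_aF=O(h^2). \tag{8}$$
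As $\delta\to0$, it converges uniformly to the fixed point of the unrounded system.

From now on, substitute $y=F(x)$. Our list consists of all $\xi_k$, $\tau_k^+$, $\gamma_{k,\pm}$ and all pairs $(\zeta,\beta)(F_i/h-a_{c,i})$.

**Thinness.** Because of the feedback, Lemma 3 does not apply directly. Regard each pair $(c,i)$ and each stage $s$ as one gate, with one offset. Let $\nu(x)$ count the gates that are at a corner at $x$ in the unrounded system.

Collect the at most $4\nu(x)$ outputs of these gates in a vector $w$. Near $(x,F_0(x))$ and for small $\delta$, all other gates are affine. Hence every entry, and $\Phi$ itself, is an affine function of $(X,y,w)$. Replace $w$ by $w'=w-(\partial_yw)y$, with the derivative evaluated at $(x,F_\delta(x))$. The coefficient of $y$ in $\Phi$ then equals $\partial_y\Phi$ at that point, which has norm less than one. Solving $F=\Phi$ shows that $F$, and so every entry, is locally affine in $(X,w')$. This gives the dimension bound $N+1+4\nu(x)$.

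It remains to choose the offset vector $a\in\mathbb R^p$. Fix a set $I$ of $m$ gates, and let $Z$ be the set of $(x,a)$ at which they are all at corners. Divide $Z$ into finitely many pieces according to the corners, patches and signs involved. On a piece, the offsets in $I$ satisfy
$$a_{c,i}=F_i/h-\text{const},\qquad a_s=t_c\pm z_k/\Gamma .$$
Take two points of the piece. Let $\Delta_I$ be the distance between their offsets in $I$, and $\Delta$ the distance in all other variables. By (8), their values of $F/h$ differ by $O(\Delta/h+h\Delta_I)$.

Go through the gates in order of evaluation. The displayed equations express each offset in $I$ through $x$, $F/h$ and earlier outputs. So every offset and output also differs by $O(\Delta/h+h\Delta_I)$. For small $h$, this gives $\Delta_I=O(\Delta/h)$.

Each piece is thus a Lipschitz graph over the other variables, and $\mathcal H^{N+p-m}(Z)<\infty$. Apply Eilenberg's inequality to $(x,a)\mapsto a$. For almost every $a$, the set $\{\nu\ge m\}$ has finite $\mathcal H^{N-m}$ measure for $m\le N$ and is empty for $m>N$. Fix such an $a$. The list is $(N+1)$-thin.

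**Proof of (3).** Put $\hat\varphi=(\varphi,1)$ and $\hat F=(F,\sigma)=\sum_l\xi_l\hat\varphi(p_l)$. By (7), matching first-order Taylor expansions gives a vector $B_k=O(1/h)$ with
$$\ell_k(X(p_l))=B_k\cdot\hat\varphi(p_l)+O(h)$$
for every neighbor $l$ of $k$. By (6), on the patch of $k$,
$$z_k=\sum_{s(l)\ge s(k)}\xi_l\,\ell_k(X(p_l))=B_k\cdot\hat F+\sum_le_{kl}\xi_l. \tag{9}$$
The constants $e_{kl}$ vanish unless $k,l$ are neighbors. They are $O(1)$ if $s(l)<s(k)$, and $O(h)$ otherwise. Each index has $O(1)$ neighbors, so these entry bounds are also operator norm bounds.

Fix a stage $s=(c,j)$, and let sums over $k$ run over this stage. Put $\Xi_s=\sum_kd\xi_k^2$ and $\bar\tau=\sum_k\tau_k^+$. The patches of the stage are disjoint, so summing (S1) gives
$$\Xi_s\preceq\sum_kd\xi_k\,dz_k+d\bar\tau\,(d\tau_s-d\bar\tau)\preceq\sum_kd\xi_k\,dz_k+\tfrac14d\tau_s^2 .$$
By (2) and Cauchy–Schwarz, $d\tau_s^2\preceq Ah^{-2}|dF|^2$. This is where the choice $y=F$ is used.

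Disjointness also gives $|d\sum_k\xi_kB_k|^2=\sum_k|B_k|^2d\xi_k^2$. Young's inequality therefore bounds the two contributions from (9):
$$d\Big(\sum_k\xi_kB_k\Big)\cdot d\hat F\preceq\tfrac14\Xi_s+Ah^{-2}|d\hat F|^2,$$
$$\sum_{k,l}e_{kl}\,d\xi_k\,d\xi_l\preceq\tfrac14\Xi_s+A\sum_{s'<s}\Xi_{s'}+Ah^2|d\xi|^2 .$$
Induction over the boundedly many stages gives
$$|d\xi|^2\preceq Ah^{-2}|d\hat F|^2+Ah^2|d\xi|^2 .$$
For small $h$ the last term can be absorbed, which proves (3).

**Proof of (4) and (5).** Let $d_{kl}={\rm dist}(p_k,p_l)$. Since $\varphi$ is smooth and isometric, neighbors satisfy $|\varphi(p_k)-\varphi(p_l)|^2=d_{kl}^2+O(h^4)$. Hence
$$\langle X(p_k),X(p_l)\rangle=-\cosh d_{kl}=\varphi(p_k)\cdot\varphi(p_l)-(1+R^2)+\varepsilon_{kl},\qquad\varepsilon_{kl}=O(h^4).$$
For other pairs $d\xi_k\,d\xi_l=0$, and we set $\varepsilon_{kl}=0$. By (6),
$$g=\langle dX,dX\rangle=|dF|^2-(1+R^2)\,d\sigma^2+\sum_{k,l}\varepsilon_{kl}\,d\xi_k\,d\xi_l .$$
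The matrix $(\varepsilon_{kl})$ has norm $O(h^4)$, so (R1) gives (4).

Similarly, $\langle X,X\rangle=-1$ reads $\sigma^2=1-h^2\xi^TH\xi$, where $H_{kl}=(\cosh d_{kl}-1)/h^2$ for neighbors and $H_{kl}=0$ otherwise. Pairing (6) with $X(x)$ gives $\sigma=1+O(h^2)>0$. This proves (5). ∎

### A.2 Step 2

A *tree partition* of a cube in $\mathbb R^D$ is obtained by cutting it along the first axis, cutting each slab along the second axis at its own positions, and so on. The closed boxes at all depths are its *nodes*. Those at depth $D$ are its *leaves*.

**Lemma 4.** *For every $J$ there are $J$ arbitrarily fine tree partitions, with no cut position repeated on any axis, and an ordering of all their leaves in which each leaf meets fewer than $J+2D$ earlier leaves.*

*Proof.* Build the trees one after another, each depth first and from left to right. Order the leaves accordingly. When cutting a node along axis $i$, use new positions, so closely spaced that each resulting closed interval contains at most one position used earlier on that axis.

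Fix a leaf $B=I_1\times\dots\times I_D$. An earlier leaf meeting $B$ lies in an earlier tree, or in the subtree of the immediate left sibling of $B$ or of an ancestor of $B$. The nodes of these subtrees that meet $B$ form a forest with at most $J-1+D$ roots.

A node of depth $i-1$ in this forest has one child meeting $B$, plus one more for each of its cuts in $I_i$. All these nodes were cut before $I_i$ was chosen. Together they therefore have at most one cut in $I_i$. So the forest branches at most once per axis, and has at most $J-1+2D$ leaves. ∎

We also use the standard projection argument. The secant directions of an injective Lipschitz map on $M$ have $\sigma$-finite $\mathcal H^{2N}$ measure. Hence almost every orthogonal projection onto $2N+1$ or more dimensions keeps the map injective.

Put $D=2N+1$. Choose a linear map $\pi:\mathbb R^q\to\mathbb R^D$ of small norm such that $y=\pi G$ has injective limit. Replace $G$ by $(I-n\pi^T\pi)^{1/2}G$, keeping $y$ fixed. This moves $G$ as little as we wish, preserves injectivity, and lowers its metric by $n|dy|^2$.

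It now suffices to carry out the following round $n$ times. Given one coordinate $w_\ast$ of $w$, we add $|dy|^2+dw_\ast^2$ to the metric of $G$. The round must move $G$ arbitrarily little, preserve injectivity, and keep $(G,w,y)$ $r$-thin.

**Supports.** By thinness and compactness, there is $b>0$ such that, for small $\delta$, $G$ maps every ball of radius $2b$ into an affine subspace of dimension at most $r+4N$.

Apply Lemma 4 with $J=8D+2$ to a cube containing $y_0(M)$ in its interior. Let $U_\alpha$ be the preimage under $y_0$ of the $\kappa$-neighborhood of the leaf $\alpha$, in the maximum norm. Since $y_0$ is injective, fine partitions and small $\kappa$ give ${\rm diam}\,U_\alpha<b$. We also take $4\kappa$ smaller than every gap between cuts on the same axis. Then two sets $U_\alpha$ meet only if their leaves do. Choose $0<T<\kappa/4$.

**Making controls.** Give each root the constant function $T$. For $i=1,\dots,D$, go through the cuts $c_1<\dots<c_p$ of all trees on axis $i$. At $c_k$, apply the switch with control $y_i-c_k$. Its signal is what remains of the function of the node that owns the cut. Give $z^-$ to the child left of the cut, and keep $z^+$ as the remainder. The last child receives the final remainder. As we proceed, move each $c_k$ by less than $\kappa/4$ to make it generic.

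By (S2) and (S3), the leaves receive functions $t_\alpha\ge0$ supported in $U_\alpha$. Their sum over each tree is $T$.

Let $e_k$ be the output $t^+$ at $c_k$, with $e_0=y_i$ and $e_{p+1}=0$. For each axis, form the four functions
$$\sum_{k\text{ even}}(e_k-e_{k+1}),\qquad\sum_{k\text{ odd}}(e_k-e_{k+1}),\qquad\sum_k\gamma_{k,+},\qquad\sum_k\gamma_{k,-}.$$
Near any point, every switch on this axis except possibly the nearest is in one of the cases of (S3). So, up to order and constants, these four functions are the outputs $t^\pm,\gamma_\pm$ of the nearest switch. Call the resulting $4D$ functions $u_l$. Applying (S1) axis by axis gives
$$|dy|^2=\sum_\alpha dt_\alpha^2+\sum_{l=1}^{4D}du_l^2 .$$

**Making the rest small.** Let $\tau$ be $T$ divided by the total number of leaves. Replace each $u$ among $u_1,\dots,u_{4D},w_\ast$ by the pair $\epsilon(\zeta,\beta)(u/\epsilon-a)$, with $\epsilon$ small and $a$ generic. By (2), this yields $J$ functions $z_j$ with $|z_j|<\tau/8$ and
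$$|dy|^2+dw_\ast^2=\sum_\alpha dt_\alpha^2+\sum_{j=1}^Jdz_j^2 .$$

**Localizing.** For each $j$, start with the signal $z=z_j$ and go through the leaves $\alpha$ of the $j$th tree. Apply the switch with control $t_\alpha-a_\alpha$, where $a_\alpha\in(\tau/4,\tau/2)$ is generic. Pass $z^-$ on as the next signal, and keep
$$Y_\alpha=(z^+,\ t^-+a_\alpha,\ t^+,\ \gamma_+,\ \gamma_-).$$
By (S2) the signal stays smaller than $\tau/8$. By (S3), $Y_\alpha=0$ wherever $t_\alpha=0$. For small $\delta$ we also have $|Y_\alpha|\le5T$.

At each point, some leaf of the tree has $t_\alpha\ge\tau$. There the signal becomes zero by (S3), and it stays zero by (S2). The last signal thus vanishes identically, and (S1) gives
$$|dy|^2+dw_\ast^2=\sum_\alpha|dY_\alpha|^2 .$$
All offsets were generic, so the enlarged list is $r$-thin by Lemma 3.

**Placing the pieces.** Discard the leaves with empty $U_\alpha$. Let $S_\alpha$ be the span of the differences of values of $G$ on the $b$-neighborhood of $U_\alpha$. Its dimension is at most $r+4N$. In the order of Lemma 4, choose linear isometries $E_\alpha:\mathbb R^5\to\mathbb R^q$. We require the range of $E_\alpha$ to be orthogonal to $S_\alpha$, and to the ranges chosen for all earlier leaves that meet $\alpha$. This is possible because
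$$r+4N+5(J+2D)=r+104N+60\le q .$$
Pass to a subsequence of $\delta$ along which the $E_\alpha$ converge, and put
$$G'=G+\sum_\alpha E_\alpha Y_\alpha .$$
All cross terms in $|dG'|^2$ vanish, so $|dG'|^2=|dG|^2+|dy|^2+dw_\ast^2$. The list $(G',w,y)$ consists of linear combinations of entries of an $r$-thin list, so it is $r$-thin. The leaves were fixed before $T$, so $|G'-G|$ can be made arbitrarily small.

Finally, suppose ${\rm dist}(x,x')<b$. Then $G(x)-G(x')$ lies in $S_\alpha$ whenever $U_\alpha$ contains $x$ or $x'$. Consequently
$$|G'(x)-G'(x')|\ge|G(x)-G(x')| .$$
Pairs at distance at least $b$ are uniformly separated by $G_0$, and remain separated when $T$ and $\delta$ are small. So injectivity is preserved, both for the limit and for each small $\delta$. ∎

### A.3 Step 3

Put $\omega=(1,P)/\rho$. Since $|\omega|=1$,
$$|dP|^2=d\rho^2+\rho^2|d\omega|^2 .$$
Wherever $P$ lies in an affine subspace of dimension $n$, the map $\omega$ lies in a linear subspace of dimension $n+1$. So $\omega$ is $(N+2)$-thin, and its limit is injective.

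Let $q_1=167N$. Pad $\omega$ with zeros, and rotate it so that its first $q_1$ coordinates have injective limit. Step 2 gives $\bar\omega:M\to\mathbb R^{q_1}$ with $|d\bar\omega|^2=|d\omega|^2$. With $\epsilon^2=1/(2q_1)$, set
$$V=\big(\epsilon\rho\cos(\bar\omega_j/\epsilon),\ \epsilon\rho\sin(\bar\omega_j/\epsilon)\big)_{j=1}^{q_1}.$$
Then $|dV|^2=\frac12d\rho^2+\rho^2|d\omega|^2=|dP|^2-\frac12d\rho^2$. ∎

## Appendix B. Proof of Theorem 2

**Part 1.** Contract the given map slightly towards the barycenter of the simplex. It is then 1-Lipschitz for the metric $K^2g_0$, and it stays away from the boundary of the simplex. Apply Theorem 1 in the affine hull of the simplex, which has dimension $L-1\ge CN$. Sufficiently close approximants take values in $\Delta^{L-1}$ and satisfy $|df|^2=K^2g_0$.

**Part 2.** Lipschitz maps are uniformly dense among continuous maps to the simplex, and $(1+K^2)g_0$ is flat. So density follows from part 1. Along a sequence of estimators with flat graphs converging to an interpolant, the curvature term is zero and either loss tends to zero.

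**Part 3.** Suppose the $i$th coordinate of the limit has a strict local maximum at an interior point $x_0$. Work in Euclidean coordinates on a small ball about $x_0$. For small $\epsilon>0$ and a sufficiently close estimator $f$, the function $f^i+\epsilon|x-x_0|^2$ has an interior maximum in that ball. There $D^2f^i$ is negative definite. The second fundamental form ${\rm II}(v,v)$ of the graph is the normal part of $(0,D^2f(v,v))$, and no nonzero vertical vector is tangent to a graph. Hence ${\rm II}(v,v)\ne0$ for all $v\ne0$.

On the other hand, ${\rm II}(v,v)=0$ is a system of $L-1<N$ homogeneous quadratic equations in $N$ unknowns. It has a nonzero complex solution $v_1+\sqrt{-1}\,v_2$. Thus ${\rm II}(v_1,v_1)={\rm II}(v_2,v_2)$ and ${\rm II}(v_1,v_2)=0$. If the graph is flat, the Gauss equation gives
$$|{\rm II}(v_1,v_1)|^2=\langle{\rm II}(v_1,v_1),{\rm II}(v_2,v_2)\rangle-|{\rm II}(v_1,v_2)|^2=0 .$$
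This forces $v_1=v_2=0$, a contradiction. ∎
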